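# Which Causal Structures Can Carry a Computation? A Trichotomy for Deterministic Temporal Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Structural Equation Models (TSEMs) describe a computing device by the causal dependencies between its variables. We ask when a device can be rebuilt on a different dependency graph so that no intervention reveals the change. Fix a finite graph $G$ whose vertices are observed or hidden. Given a finite deterministic TSEM with an initial configuration, does some TSEM on $G$, with arbitrary finite hidden ranges, match it step for step under all interventions on the observed variables? We classify this problem for every $G$: it is trivial, PSPACE-complete or undecidable. It is decidable exactly when, for each observed variable, a hypergraph recording what its hidden memories can see is α-acyclic. Undecidability already occurs for a seven-variable graph with no hidden confounding and no cycles other than self-loops. We also determine the decidable graphs when only a regular set of experiments is available.

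## 1 Introduction

Structural equation models [Pearl, 2000] represent a system by mechanisms on which one can intervene. Their temporal version [Gladyshev et al., 2025] lets the mechanisms run over time. Gladyshev, Alechina and Logan [2026] show that these models can encode Linear Bounded Automata (LBAs) and Turing machines. They point out that other architectures, with several inner variables, may suit some applications better. They then ask when structurally different models behave alike under interventions.

For two given finite deterministic models, this is an equivalence test for finite automata. In applications, however, the second model is often unknown. A designer has an architecture and wants to know whether it can carry a given computation. An experimenter has a hypothesis about causal structure and wants to know whether the behaviour of a device refutes it. Both are asking whether *any* model with a given graph has the required behaviour. For static networks of latent common causes, such questions are decidable because the latent ranges can be bounded in advance [Rosset et al., 2018].

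We settle the question for finite deterministic TSEMs with a fixed initial configuration. The graph may have arbitrary feedback, delays and hidden cycles. Our results are the following.

1. We reduce the question to factoring a regular function over a hypergraph read off from the graph (Section 3).
2. For α-acyclic hypergraphs, we characterise the functions that factor. The causal question is then trivial or PSPACE-complete (Section 4).
3. For every other hypergraph, we prove that both questions are undecidable (Section 5).
4. We show that removability of a single edge is undecidable, and we classify the graphs again for restricted sets of experiments (Section 6).

Realising a machine by components with restricted dependencies is a classical topic [Hartmanis and Stearns, 1966]. For disjoint hyperedges, our factorisation problem is a version of recognisability of automatic relations, which is decidable [Carton et al., 2006; Barceló et al., 2019; Bergsträßer and Ganardi, 2023]. The corresponding problem for partially specified functions is separability. It was studied by Barceló et al. [2023] and recently shown undecidable [arXiv:2612.50703]. A form of that result is one ingredient below. We show that overlapping hyperedges make even *completely* specified behaviour undecidable, and we determine exactly which overlaps do so. We know of no earlier classification of this kind.

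## 2 Temporal Causal Models

This section defines the models, the decision problem and the classes of graphs in the main theorem.

**Definition 1 (Model).** A *model* $\mathcal M$ has a finite set $\mathcal V$ of variables. Each $X\in\mathcal V$ has a finite nonempty range $\mathcal R(X)$, an initial value, a domain $\mathcal D(X)\subseteq\mathcal V$, and an equation
$$\mathcal F_X:\prod_{Z\in\mathcal D(X)}\mathcal R(Z)\longrightarrow\mathcal R(X).$$

A *configuration* assigns a value to every variable. At step $0$ the variables have their initial values. At each later step, every equation is applied to the preceding configuration. An *intervention* is a finite set of instructions $do(X^t\gets x)$, at most one for each pair $(X,t)$. Such an instruction overrides the value of $X$ at step $t$.

**Definition 2 (Realisability).** An *architecture* $G$ is a finite directed graph, with loops allowed, whose vertices are divided into a nonempty set $O$ of observed variables and a set $H$ of hidden ones. A model is *on* $G$ if its variables are $O\cup H$ and each domain is the set of parents in $G$. Equations may ignore arguments.

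Two models containing $O$, with the same ranges on $O$, are *equivalent* if, under every intervention on $O$, they give the same values to $O$ at every step. The problem $\mathrm{Realise}(G)$ asks whether a model containing $O$, given by tables, is equivalent to some model on $G$.

The given model may have any further variables. The hidden ranges of the model sought must be finite, but no bound is imposed on them.

The difficulty of the problem depends on where $G$ can store information. A *hidden walk* is a directed walk of positive length whose internal vertices are hidden. A hidden variable is *recurrent* if it has a hidden walk to itself. Let $p$ be the least positive integer such that every recurrent variable has such a walk of length $p$. For any variable $Z$, put
$$L_Z=\{(X,\ell): X\in O\text{ has a hidden walk of length }\ell\text{ to }Z\}.$$

**Definition 3 (Memory hypergraph).** A *memory* of $Y\in O$ is a pair $(K,j)$, where $K$ is recurrent and has a hidden walk of length $j$ to $Y$. Its *view* is
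$$V(K,j)=\{(X,(\ell+j)\bmod p):(X,\ell)\in L_K\}.$$
The hypergraph $\mathcal H_Y$ has the views of the memories of $Y$ as its edges. Its vertex set $U_Y\subseteq O\times\mathbb Z_p$ is their union.

If every hidden variable has a self-loop, then $p=1$, and a view is just the set of observed variables that feed a memory.

A hypergraph is *α-acyclic* if its edges can be ordered $e_1,\dots,e_m$ so that, for each $i>1$, the set $e_i\cap(e_1\cup\dots\cup e_{i-1})$ lies in a single earlier edge. Call two vertices *adjacent* if some edge contains both. We use the following result of Beeri et al. [1983].

**Fact 1.** A hypergraph is α-acyclic if and only if every nonempty set of pairwise adjacent vertices lies in an edge, and the adjacency graph has no induced cycle of length at least four.

**Definition 4.** An architecture is

- *tree-like* if every $\mathcal H_Y$ is α-acyclic;
- *centralised* if $U_Y$ is itself an edge of $\mathcal H_Y$ whenever $Y$ has a memory;
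- *saturated* if it is centralised and $L_Y=O\times\{1,2,\dots\}$ for every $Y\in O$.

Each of these classes contains the next.

**Theorem 1.** Let $G$ be any fixed architecture.

1. If $G$ is saturated, every instance of $\mathrm{Realise}(G)$ has a positive answer.
2. If $G$ is tree-like but not saturated, $\mathrm{Realise}(G)$ is PSPACE-complete. It is solvable in time polynomial in the size of the given model and its number of configurations.
3. If $G$ is not tree-like, $\mathrm{Realise}(G)$ is $\Sigma^0_1$-complete, and hence undecidable.

Both lower bounds hold with Boolean observed variables.

As an illustration, let $G_\triangle$ have observed variables $X_1,X_2,X_3,Y$ and hidden variables $K_{12},K_{13},K_{23}$. The parents of $K_{ij}$ are $X_i$, $X_j$ and itself. The parents of $Y$ are the three hidden variables, and there are no other edges. Then $\mathcal H_Y$ is a triangle, so the problem is undecidable. It becomes decidable if we delete one hidden variable. It also becomes decidable if we add the edge $X_3\to K_{12}$.

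Timing alone can create a triangle. Take one observed variable $X$, a hidden cycle $K_1\to K_2\to K_3\to K_1$, edges from $X$ to $K_1$ and $K_2$, and edges from every $K_i$ to $X$. Here $p=3$, and the views are the three two-element subsets of $\{X\}\times\mathbb Z_3$.

Our equivalence follows Beckers [2021] and Gladyshev et al. [2025] in comparing models on shared variables. The latter quantify over initial configurations, whereas we make the initial configuration part of the device. Our problem also differs from distributed synthesis [Pnueli and Rosner, 1990; Finkbeiner and Schewe, 2005]. There the specification is a relation, channels have fixed capacity, and two incomparably informed processes give undecidability. Here any hypergraph with two edges is α-acyclic.

## 3 Encoding Architectures as Hypergraphs

In this section we characterise the behaviours that an architecture can produce.

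A function on words is *regular* if it has finite image and every value has a regular preimage. Equivalently, it is computed by a deterministic finite automaton with outputs on its states.

Let $\Sigma=\prod_{X\in O}\mathcal R(X)$, and fix a default value in each range. A *history* is a word $w=w_0\dots w_{t-1}$ over $\Sigma$. For $1\le\ell\le t$, its *entry* $(X,\ell)$ is the value of $X$ in $w_{t-\ell}$. We call $\ell$ the *lag* of the entry. A function on histories is *$L$-local* if it depends only on the length of the history and its entries in $L$.

For a history $w$ of length $t\ge1$, the *response* $\rho_Y(w)$ is the value of $Y$ at step $t$ when $O$ is set to $w_s$ at every step $s<t$. It is regular: an automaton whose states are configurations overwrites the observed values with the next letter and applies the equations.

**Lemma 1.** Two models are equivalent if and only if they have the same initial values on $O$ and the same responses. A model is realisable on $G$ if and only if each of its responses $\rho_Y$, separately, is the response of $Y$ in some model on $G$.

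*Proof.* Initial values and responses are outcomes of interventions, so equivalent models share them. Conversely, consider any intervention on $O$. If $Y$ is not overridden at step $t\ge1$, it takes the value $\rho_Y(w)$, where $w$ lists the earlier observed values. Induction on $t$ gives equivalence.

For the second claim, take one model for each $Y$. Let every hidden variable hold the tuple of its values in these models, and let each $Y$ read its own components. Choose the required initial values on $O$. ∎

Put $d=2p(|H|+1)$. A hidden walk with more than $p|H|$ internal vertices visits one of them twice at positions congruent modulo $p$. So every hidden walk can be shortened to length at most $d/2$, keeping its ends and its length modulo $p$. In particular, every view belongs to a *short* memory, meaning one with $j\le d/2$.

For a short memory of $Y$, put $L_{K,j}=\{(X,\ell+j):(X,\ell)\in L_K\}$. This is a subset of $L_Y$. For all $\ell>d$,
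$$
\begin{aligned}
(X,\ell)\in L_{K,j}&\iff (X,\ell\bmod p)\in V(K,j),\\
(X,\ell)\in L_Y&\iff (X,\ell\bmod p)\in U_Y.
\end{aligned}\tag{1}
$$
The first line follows by shortening a walk to $K$ and then appending closed walks of length $p$. The second follows from the first, because a hidden walk of length greater than $d$ passes through a recurrent variable.

We now use words with several *tracks*. Each track has a finite alphabet, and all tracks of a word have the same length. The restriction $u|_e$ keeps the tracks in $e$, and $u|_\emptyset$ keeps only the length.

**Definition 5 (Factorisation).** Let $\mathcal H$ be a hypergraph with at least one edge, whose edges cover the tracks. A function $f$ *factors over* $\mathcal H$ if there are regular functions $\varphi_e$ and a function $g$ such that
$$f(u)=g\big((\varphi_e(u|_e))_{e\in\mathcal H}\big)\quad\text{for all }u.$$

Every history of length at least $d$ is uniquely of the form $cuz$, where $|c|<p$, the length of $u$ is a multiple of $p$, and $|z|=d$. Group the letters of $u$ into blocks of $p$. This gives a word with tracks $O\times\mathbb Z_p$, where track $(X,r)$ holds the entries of $X$ whose lag is $r$ modulo $p$.

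For a function $\rho$ on histories, write $f_{c,z}(u)=\rho(cuz)$. If $\rho$ is $L_Y$-local, then (1) lets us regard $f_{c,z}$ as a function of the tracks in $U_Y$.

**Lemma 2.** Let $\rho:\Sigma^+\to\mathcal R(Y)$ be regular. It is the response of $Y$ in some model on $G$ if and only if it is $L_Y$-local and the applicable condition below holds.

- (a) If $Y$ has a memory: every $f_{c,z}$ factors over $\mathcal H_Y$.
- (b) If $Y$ has no memory: $\rho(wz)=\rho(z)$ whenever $|z|=k+1$. Here $k$ is the greatest length of a hidden walk from a hidden variable to $Y$, or $0$ if there is none.

*Proof.* **Necessity.** By repeated substitution of hidden equations, the value computed for any variable $Z$ is an $L_Z$-local function of the history. In case (b), at steps $t\ge k+1$ the substitution never reaches an initial hidden value. It therefore gives one fixed expression in the last $k+1$ letters.

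In case (a), let $t\ge d$, and substitute only the equations of non-recurrent hidden variables. This stops at depth at most $|H|+1$. It expresses $Y^t$, independently of $t$, through entries of $z$ and values $K^{t-j}$ for short memories $(K,j)$. Each such value is a regular $L_{K,j}$-local function of the history. With $c$ and $z$ fixed, it is a regular function of $u|_{V(K,j)}$. Hence $f_{c,z}$ factors.

**Sufficiency.** We build hidden ranges as products of components. A *delay line* along a hidden walk $Z_0\to\dots\to Z_\ell$ adds one component at each internal position, which copies its predecessor. At step $t\ge\ell$, the equation of $Z_\ell$ can then read the value that a chosen component of $Z_0$ had at step $t-\ell$. At steps $1\le t<\ell$, it reads initial values that we may choose independently.

In case (b), delay lines bring $Y$ all entries in $L_Y$. If $k>0$, a further line along a walk of length $k$ from a hidden variable tells it $\min(t,k+1)$. Its source has initial value $k$ and constant equation $k+1$, and its other initial values deliver $1,\dots,k-1$. These data determine $\rho$.

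Case (a) rests on the following claim.

*Claim. If $(K,j)$ is a short memory of $Y$ and $\varphi$ is regular and $L_{K,j}$-local, then the equation of $Y$ can be made to read $\varphi(w)$ at step $|w|$.*

The function $\varphi$ ignores the last $j$ letters. Put $\psi(w)=\varphi(ww')$, where $|w'|=j$. It is regular and $L_K$-local. It suffices to make $K$ hold $\psi(w)$ at step $|w|$. A line of length $j$ then brings this value to $Y$. Its initial values handle histories shorter than $j$, on which $\varphi$ depends only on the length.

For each $X\in O$ and each residue modulo $p$ that occurs, lay a line along a shortest hidden walk from $X$ to $K$ whose length has that residue. Initialise these lines with a symbol meaning "no entry". Lay another line along a closed walk of length $p$ at $K$. The entries that $K$ receives at steps $s,s-p,s-2p,\dots$ are exactly the $L_K$-entries of the history of length $s$.

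Let $\hat w^s$ be that history with all other entries replaced by defaults. Then $\psi(\hat w^s)$ is the required value. Let $K$ store the last $\min(s,d)$ letters of $\hat w^s$, together with the state of an automaton for $\psi$ after the earlier letters. We obtain $\hat w^s$ from $\hat w^{s-p}$ by appending $p$ default letters and filling in the entries just received. These have lag at most $d/2$. So the new stored value can be computed from the one arriving on the closed line. For $1\le s<p$, the initial values of that line supply $s$ instead. Step $0$ is handled by the initial value of $K$. This proves the claim.

Now let $Y$ read the following.

- By delay lines, all entries in $L_Y$ of lag at most $d$.
- By the claim, $\min(|w|,d)$ and $|w|\bmod p$.
- By the claim, for each view $e$ and a short memory $(K,j)$ with that view: the $L_{K,j}$-entries in $c$, and the values $\varphi_e(u|_e)$ from the factorisations of all the finitely many $f_{c',z'}$. These are $L_{K,j}$-local by (1).

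If $|w|<d$, the first two items determine $\rho(w)$. Otherwise, by (1), $Y$ knows the words $\hat c,\hat z$ obtained from $c,z$ by replacing entries outside $L_Y$ with defaults. Locality gives $\rho(w)=f_{\hat c,\hat z}(u)$, which the third item determines. ∎

Part 1 of Theorem 1 follows. In a saturated architecture, locality is vacuous and one edge contains all tracks.

## 4 Testing Tree-like Architectures

We next show that factorisation over an α-acyclic hypergraph can be tested one cut at a time. This parallels the description of acyclic join dependencies by multivalued dependencies [Beeri et al., 1983].

**Definition 6 (Width).** A *split* of $\mathcal H$ is a partition $(A,S,B)$ of its vertices, possibly with empty parts, such that no edge meets both $A$ and $B$. For a word $s$ on the tracks $S$, form the matrix with entries $f(a,s,b)$. Its rows $a$ and columns $b$ are the words of length $|s|$ on $A$ and on $B$. The *width* of $f$ at the split is the supremum, over $s$, of the number of distinct rows.

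Intuitively, finite width says that, given $S$, a bounded summary of $A$ suffices. A matrix with $N$ distinct rows and $C$ possible entries has at most $C^N$ distinct columns. So finiteness of the width is symmetric in $A$ and $B$.

**Theorem 2.** A regular function factors over an α-acyclic hypergraph if and only if it has finite width at every split.

*Proof.* Suppose $f$ factors. For fixed $s$, the row of $a$ is determined by the values $\varphi_e$ for the edges meeting $A$. These edges lie in $A\cup S$, so the width is finite.

For the converse, order the edges $e_1,\dots,e_m$ as in the definition of α-acyclicity, and use induction on $m$. The case $m=1$ is immediate. Otherwise let $\mathcal H'=\{e_1,\dots,e_{m-1}\}$, with vertex set $U'$. Consider the split
$$A=e_m\setminus U',\qquad S=e_m\cap U',\qquad B=U'\setminus S,$$
and let $N$ be its width. There is an earlier edge $e_j$ containing $S$.

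For each $s$, represent each distinct row by its lexicographically least index. List these indices in increasing order as $r_1(s),\dots,r_N(s)$, repeating the last if necessary. Let $\iota(a,s)$ be the least $i$ for which $a$ and $r_i(s)$ have equal rows. Put $f_i(s,b)=f(r_i(s),s,b)$. Then
$$f(a,s,b)=f_{\iota(a,s)}(s,b).\tag{2}$$
The functions $\iota$ and $f_i$ are defined from $f$ and lexicographic order using Boolean operations and quantification over words of the same length. Regular languages are closed under these operations, so the functions are regular.

Let $(A',S',B')$ be a split of $\mathcal H'$. By symmetry, assume that $e_j$ misses $B'$. Then $S\subseteq A'\cup S'$, and $(A\cup A',S',B')$ is a split of $\mathcal H$. For a word $s'$ on $S'$, row $a'$ of $f_i$ equals row $(r_i(s),a')$ of $f$, where $s=(a',s')|_S$. Hence $f_i$ has finite width at this split.

By induction, every $f_i$ factors over $\mathcal H'$. Combine these $N$ factorisations and put $\varphi_{e_m}=\iota$. Equation (2) shows that $f$ factors over $\mathcal H$. ∎

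**Lemma 3.** Given an automaton for $f$ and a split, infinite width can be recognised in nondeterministic logarithmic space.

The proof is in the Technical Appendix.

*Proof of Theorem 1, part 2.* **Upper bound.** We test the conditions of Lemma 2 on the automaton whose states are the configurations of the given model.

Locality fails when two histories of equal length agree on $L_Y$ and have different responses. This is a reachability question for two copies of the automaton. By (1), the search needs to track the current lag only modulo $p$, until it guesses that the last $d$ letters have begun. Condition (b) is also a reachability question.

For condition (a), apply Theorem 2 and Lemma 3 to every $f_{c,z}$ and every split. Since $G$ is fixed, there are polynomially many such tests, and each $f_{c,z}$ has an automaton on the same states.

All tests take nondeterministic space logarithmic in the size of the automaton, which gives the stated time bound. Its states have polynomial-length descriptions and its transitions can be computed from the tables. Savitch's theorem therefore gives membership in PSPACE.

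**Lower bound.** Give all observed variables the range $\{0,1\}$. We first find a variable $Y$ and a regular Boolean function $\beta$ such that no response of $Y$ on $G$ agrees with $\beta$ on all sufficiently long histories.

If some $(X,\ell)$ is missing from some $L_Y$, let $\beta$ return that entry, or $0$ if it is absent. Locality then fails. Otherwise $G$ is not centralised. By Fact 1, some $\mathcal H_Y$ has nonadjacent vertices $x,y$. Let $\beta(cuz)=1$ exactly when tracks $x$ and $y$ of $u$ are equal. At the split $(\{x\},U_Y\setminus\{x,y\},\{y\})$, words of length $n$ give $2^n$ distinct rows. Factorisation then fails.

Acceptance of an input by a deterministic LBA is PSPACE-complete. Encode the LBA and its input by the causal calculator of Gladyshev, Alechina and Logan [2026, Theorem 1], with all its variables hidden. This model has polynomial size. It reaches an accepting configuration, and stays accepting, exactly when the LBA accepts.

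Add a hidden variable that runs an automaton for $\beta$. Let $Y$ return $\beta(w)$ once the calculator has accepted, and $0$ before that. Make the other observed variables constant. The resulting model is realisable on $G$ exactly when the LBA does not accept. PSPACE is closed under complement, so the lower bound follows. ∎

## 5 Encoding Turing Machines

In this section we encode the halting problem into every hypergraph that is not α-acyclic.

The first lemma is a form of the undecidability of regular colourability of automatic graphs [Barceló et al., 2023; arXiv:2612.50703]. We claim no novelty for it. We include a proof because we need a length-preserving version.

**Lemma 4.** From a deterministic Turing machine $T$ one can compute an alphabet $\Delta$ and a regular set $E$ of two-track words $(a,b)$ over $\Delta$, all with $a\ne b$, such that:

1. If $T$ halts on the blank tape, some regular function $\chi$ satisfies $\chi(a)\ne\chi(b)$ for all $(a,b)\in E$.
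2. Otherwise, for every morphism $h$ from $\Delta^*$ to a finite monoid, some $(a,b)\in E$ satisfies $h(a)=h(b)$.

*Proof.* Write a configuration as a word $\lambda$ of tape symbols, exactly one of which also carries the state. Words differing only in leading and trailing blanks denote the same configuration. Write $\lambda\vdash\lambda'$ if one step turns $\lambda$ into $\lambda'$ on the same cells. Add three letters $[$, $]$ and $\circ$, and call a word $[\lambda]$ a *block*.

Let $E$ consist of the pairs $a\ne b$ of equal length such that:

- some block of $b$ denotes the initial configuration;
- wherever $a$ has a block $[\lambda]$, the same positions of $b$ hold a block $[\lambda']$ with $\lambda\vdash\lambda'$.

A finite automaton can check these conditions.

Suppose the run is $\lambda_0,\dots,\lambda_n$ and then halts. Let $\chi(a)$ be the set of $i$ such that some block of $a$ denotes $\lambda_i$. This function is regular. If $(a,b)\in E$ and $\chi(a)=\chi(b)$, this common set contains $0$. Moreover, whenever it contains $i$, we have $i<n$ and it contains $i+1$. That is impossible.

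Now suppose the run is infinite. Choose $\omega\ge1$ such that the $\omega$-th power of every element of the monoid is idempotent. Let $\mathcal B$ be the set of words $\circ^\omega[\lambda]\circ^\omega$ of length divisible by $\omega$, where $\lambda$ denotes a configuration of the run and begins and ends with $\omega$ blanks.

The idempotents of the finite semigroup $h(\mathcal B^+)$ are partially ordered by declaring $\eta'\le\eta$ when $\eta\eta'=\eta'\eta=\eta'$. Choose a minimal one $\eta$, and $r\in\mathcal B^+$ with $h(r)=\eta$. Insert $\omega$ further blanks at both ends of every configuration in $r$. This leaves $h(r)$ unchanged. Replacing every configuration by its successor now gives a word $r'\in\mathcal B^+$ of the same length.

Let $r_0\in\mathcal B$ contain the initial configuration, and put
$$b=(r\,r_0\,r'\,r)^\omega.$$
Let $a$ have the same length, with $r$ opposite the first displayed copy of $r'$ and $\circ$ everywhere else. Then $(a,b)\in E$. Both added runs of $\circ$ have length divisible by $\omega$, and $r$ begins and ends with $\circ^\omega$. Hence $h(a)=\eta$. Finally, $h(b)$ is an idempotent of $h(\mathcal B^+)$ with $h(b)\le\eta$. By minimality, $h(b)=\eta$. ∎

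Lemma 4 concerns a task with a promise: distinguish pairs in $E$ from equal pairs. A response must be specified on every input. A memory that sees both words could check the promise, but it could also supply the answer. We therefore present many pairs at once, and ask about one of them through a pointer that this memory cannot see.

**Theorem 3.** Let $\mathcal H$ be a fixed hypergraph that is not α-acyclic. From $T$ one can compute a regular Boolean function on binary tracks that factors over $\mathcal H$ if and only if $T$ halts on the blank tape.

*Proof.* By Fact 1, there is a vertex set $W$ such that the maximal sets $e\cap W$ are either

- all subsets of $W$ that omit one vertex, with $|W|\ge3$; or
- the edges of a cycle through $W$, with $|W|\ge4$.

The first case comes from a minimal set of pairwise adjacent vertices that lies in no edge. The second comes from an induced cycle. A function depending only on $W$ factors over $\mathcal H$ exactly when it factors over these maximal sets, as one sees by fixing the other tracks. We construct such a function, at first with larger alphabets.

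**Case 1.** Write $W=\{x,y,\pi_1,\dots,\pi_m\}$, with $m\ge1$. Tracks $x,y$ use $\Delta$ and a new separator $\#$, and the tracks $\pi_i$ are binary. Call $(x,y)$ *well formed* if
$$x=\#a_1\#a_2\cdots\#a_N,\qquad y=\#b_1\#b_2\cdots\#b_N,$$
where each segment satisfies $a_k=b_k$ or $(a_k,b_k)\in E$. A position is *marked* if every $\pi_i$ is $1$ there.

Let $f=1$ exactly when $(x,y)$ is well formed, there is exactly one marked position, and it is the separator opening a segment with $a_k\ne b_k$. This function is regular.

Suppose $T$ halts. The edge omitting $\pi_1$ checks that $(x,y)$ is well formed. The edge omitting $y$ checks that there is a unique mark and that it lies on a separator. It also reports $\chi(a_k)$ for the marked segment. The edge omitting $x$ likewise reports $\chi(b_k)$. Then $f=1$ exactly when the checks pass and the two reports differ. So $f$ factors.

Suppose $T$ does not halt but $f$ factors. Consider an automaton for the function $\varphi_e$ of the edge omitting $x$. Let $h(b)$ be the transformation of its states induced by $b$ on track $y$, with zeros on all $\pi_i$. By Lemma 4, choose $(a,b)\in E$ with $h(a)=h(b)$.

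Use $n^m$ segments, indexed in a fixed order by $J=\{1,\dots,n\}^m$. For a table $\tau:J\to\{0,1\}$ and an address $j\in J$, define an input as follows.

- Track $x$ has $a$ in every segment.
- Track $y$ has $a$ in segment $k$ if $\tau(k)=0$, and $b$ otherwise.
- Track $\pi_i$ is $1$ exactly at the separators opening segments $k$ with $k_i=j_i$.

On this input, $f$ equals $\tau(j)$. The report of the edge omitting $y$ does not depend on $\tau$. Neither does that of the edge omitting $x$, because $h(a)=h(b)$. The report of the edge omitting $\pi_i$ does not depend on $j_i$.

Consequently, the whole table $\tau$ is determined by $mn^{m-1}$ reports: one for each $i$ and each choice of the other $m-1$ coordinates. If each report has at most $C$ possible values, then
$$2^{n^m}\le C^{mn^{m-1}}.$$
This fails for $n>m\log_2C$. The counting step is the standard one for simultaneous messages [Babai et al., 2003].

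**Case 2.** Let the cycle be $x,y,\pi_1,\dots,\pi_m$, with $m\ge2$. Let $f$ be the three-track function of Case 1, and put
$$f'=f(x,y,\pi_1)\wedge(\pi_1=\dots=\pi_m).$$
If $f$ factors over the triangle, then $f'$ factors over the cycle. The edges $\{\pi_i,\pi_{i+1}\}$ check the equalities, and $\{\pi_m,x\}$ uses $\pi_m$ in place of $\pi_1$. Conversely, setting all $\pi_i$ equal turns a factorisation of $f'$ into one of $f$.

**Binary tracks.** Choose $\kappa$ and a surjection from $\{0,1\}^\kappa$ onto each track alphabet. Decode each track in blocks of $\kappa$ and apply the function above, returning $0$ if the length is not divisible by $\kappa$. Every edge can test the length, and can encode or decode its own tracks. So factorisability is preserved in both directions. ∎

*Proof of Theorem 1, part 3.* We can enumerate the models on $G$ and test each for equivalence using Lemma 1. So the problem is in $\Sigma^0_1$.

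Choose $Y$ such that $\mathcal H_Y$ is not α-acyclic, and take $f$ from Theorem 3. Define $\rho(cuz)=f(u|_{U_Y})$, and let $\rho$ be $0$ on histories shorter than $d$. This function is regular, and it is $L_Y$-local by (1).

Build a model with one hidden variable that runs an automaton on the observed history. Since $\rho$ ignores the last letter, $Y$ can obtain its response $\rho$ from this variable alone. Make the other observed variables constant. By Lemmas 1 and 2, this model is realisable on $G$ exactly when $f$ factors, that is, exactly when $T$ halts. ∎

## 6 Potential Applications

One application is testing hypotheses about causal structure. For a tree-like graph, Lemma 2 and Theorem 2 give a complete list of constraints on finite deterministic behaviour. A graph that cannot realise a behaviour is refuted by two experiments, or by a family of experiments that forces unbounded width. For the other graphs, we obtain the following limits.

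**Corollary 1.**

1. Given a model on $G_\triangle$ with the extra edge $X_3\to K_{12}$, it is undecidable whether an equivalent model exists on $G_\triangle$.
2. If $G$ is not tree-like, no computable function of the size of a realisable model bounds the hidden ranges needed to realise it on $G$.
3. Theorem 1 still holds if the model sought may have nondeterministic equations with nonempty value sets, provided every branch must match the given deterministic model.

*Proof.* For (1), the single hidden variable in the preceding proof needs only $X_1,X_2,X_3$ and itself as parents. It can therefore be taken to be $K_{12}$. For (2), a computable bound would allow exhaustive search. For (3), select one value from every set in every equation. The resulting deterministic model follows a branch of the original under every intervention. ∎

The triangle case of Theorem 3 also shows that it is undecidable whether a ternary automatic relation is a Boolean combination of binary automatic relations. Our restriction to tracks of equal length is harmless here, because equality of length is itself binary and automatic.

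A second application concerns limited experimental access. Let $\mathrm{Partial}(G)$ take a model and a regular set $P\subseteq\Sigma^+$ of permitted histories. It asks whether some model on $G$ has the same responses on $P$.

**Theorem 4.** $\mathrm{Partial}(G)$ is decidable if $G$ is centralised, and $\Sigma^0_1$-complete otherwise.

*Proof.* As in Lemma 1, the observed variables can be treated separately. Suppose $G$ is centralised. If $Y$ has no memory, Lemma 2 leaves finitely many candidate responses, and we test them all.

Otherwise the candidates are exactly the regular $L_Y$-local functions. Write $w\sim w'$ if the two histories have equal length and agree on $L_Y$. This relation is regular by (1). A necessary and decidable condition is that $\rho_Y$ agrees on all $\sim$-related members of $P$. It is also sufficient. Assign to $w$ the common response of the members of $P$ related to it, or a default if there are none. This function is regular and $L_Y$-local.

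For any $G$, enumeration shows that the problem is in $\Sigma^0_1$. If $G$ is not tree-like, hardness follows by taking $P=\Sigma^+$. If it is tree-like but not centralised, Fact 1 gives nonadjacent vertices $x,y$ in some $\mathcal H_Y$.

Take $E$ from Lemma 4 and fix a binary block code for $\Delta$. Let $P$ consist of the histories $uz$ in which tracks $x,y$ of $u$ encode an equal pair or a pair in $E$, and all other entries are zero. Let $\rho_Y$ say whether these two tracks differ, and make the other responses constant.

If $T$ halts, comparing the values of $\chi$ on the decoded tracks gives a realisable response that agrees with $\rho_Y$ on $P$. Conversely, any realisation yields a factorisation in which no edge sees both $x$ and $y$. Let $h$ record the joint action of coded words on the automata of the edges that see $y$, with other tracks zero. If $T$ does not halt, Lemma 4 gives $(a,b)\in E$ with $h(a)=h(b)$. The factorisation cannot distinguish $(a,a)$ from $(a,b)$, a contradiction. ∎

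Thus complete interventional knowledge makes the difference between decidability and undecidability precisely for the tree-like architectures that are not centralised.

## 7 Discussion and Future Work

We have classified, for every finite architecture, the problem of deciding whether it can reproduce a finite deterministic TSEM under interventions. Decidability depends only on how the views of the hidden memories overlap. The undecidable cases need no randomness, nondeterminism or hidden confounding.

Finiteness of the hidden ranges, which is part of the definition of a TSEM, is essential. With infinite ranges, the memories in Lemma 2 could store everything they see, and the factorisation condition would disappear.

Several extensions remain open. Our lower bounds also apply when the given model may be nondeterministic, but we have not proved upper bounds in that case. We have compared models step for step, from fixed initial hidden values. It would be useful to have a classification for rescalable equivalence [Gladyshev et al., 2025], where the second model may run more slowly. Finally, we do not know the optimal hidden ranges for tree-like architectures.

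## Technical Appendix

**Testing the width.** We prove Lemma 3 by characterising infinite width through three linked loops. Similar patterns are used for recognisability by Barceló et al. [2019] and Bergsträßer and Ganardi [2023].

We use the following criterion of Weber and Seidl [1991]. Suppose every state of a nondeterministic finite automaton lies on an accepting run. The number of accepting runs on a word is unbounded if and only if there are distinct states $q,q'$ and one word that labels paths $q\to q$, $q\to q'$ and $q'\to q'$.

*Proof of Lemma 3.* Let $\mathcal N$ read triples $(a,a',s)$, guess $b$ letter by letter, and accept if $f(a,s,b)\ne f(a',s,b)$. Its states are pairs of states of the automaton for $f$. It accepts exactly when rows $a$ and $a'$ differ for $s$.

Consider words $s_0,s_1,s_2$ on $S$ and $a_0,\dots,a_4$ on $A$, with
$$|a_0|=|s_0|,\qquad |a_1|=|a_2|=|a_3|=|s_1|,\qquad |a_4|=|s_2|.$$
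Write $\langle i,j\rangle$ for $(a_i,a_j,s_1)$. A *pattern* consists of such words and an accepting path of $\mathcal N$,
$$q_0\xrightarrow{(a_0,a_0,s_0)}q_1\xrightarrow{\langle2,1\rangle}q_2\xrightarrow{\langle3,2\rangle}q_3\xrightarrow{(a_4,a_4,s_2)}q_4,$$
together with loops labelled $\langle1,1\rangle$ at $q_1$, $\langle3,1\rangle$ at $q_2$, and $\langle3,3\rangle$ at $q_3$.

A pattern can be found in nondeterministic logarithmic space. Guess the five states and search for the two outer paths. Then search for the other five paths simultaneously in $\mathcal N^5$, guessing $s_1,a_1,a_2,a_3$ letter by letter. It remains to show that a pattern exists exactly when the width is infinite.

Given a pattern, consider for each $N$ the words
$$s=s_0s_1^Ns_2,\qquad x_i=a_0\,a_1^{\,i}\,a_2\,a_3^{\,N-1-i}\,a_4\quad(0\le i<N).\tag{3}$$
For $i<j$, the automaton $\mathcal N$ accepts $(x_i,x_j,s)$. So there are $N$ distinct rows.

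Conversely, suppose the width is infinite. Take a deterministic automaton for the pairs $(a,s)$ in which $a$ is the least index of its row, and let its states remember the last letter read. Erase the $A$-tracks from the transition labels and remove useless states. Accepting runs on $s$ now correspond bijectively to distinct rows.

The criterion gives states $q\ne q'$ and a word $s_1$. Choose $s_0$ leading from the initial state to $q$, and $s_2$ leading from $q'$ to acceptance. Let $a_0,\dots,a_4$ be the erased labels of the initial path, the loop at $q$, the connecting path, the loop at $q'$ and the final path. The words $x_i$ in (3) label distinct accepting runs. Hence their rows are pairwise distinct, for every $N$.

Choose $\omega\ge1$ such that all $\omega$-th powers in the transition monoid of $\mathcal N$ are idempotent. Replace $s_1,a_1,a_2,a_3$ respectively by
$$s_1^{3\omega},\qquad a_1^{3\omega},\qquad a_1^\omega a_2a_3^{2\omega-1},\qquad a_3^{3\omega}.$$
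Each new family (3) is a subfamily of an old one, so its rows remain distinct. In the transition monoid, the three loop words are now idempotent. Moreover, $\langle2,1\rangle$ absorbs $\langle1,1\rangle$ on its left and $\langle3,1\rangle$ on its right. Likewise, $\langle3,2\rangle$ absorbs $\langle3,1\rangle$ on its left and $\langle3,3\rangle$ on its right.

Choose $i<j<N$ so that each of the three stretches of loop words in $(x_i,x_j,s)$ has more repetitions than $\mathcal N$ has states. In an accepting run, some state repeats at the boundaries between repetitions within each stretch. Call these states $q_1,q_2,q_3$. Idempotence gives the three loops, and absorption gives the two connecting paths. Append the repetitions preceding $q_1$ to $a_0,s_0$, and prepend those following $q_3$ to $a_4,s_2$. The result is a pattern. ∎
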